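# FILL'S ALGORITHM FOR STOCHASTICALLY MONOTONE KERNELS WITHOUT ABSOLUTE CONTINUITY

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary. 60J05, 68U20; Secondary. 60G40, 65C05, 65C40.
Fill's algorithm, perfect sampling, stochastic monotonicity, singular Markov kernel, exit density, separation, Gibbs sampler.

**Abstract**

Machida (2002) proved that Fill's perfect sampling algorithm is correct for absolutely continuous stochastically monotone kernels, under regularity conditions on the stationary density, the kernel density, and the coupling. We replace the final acceptance test by a coin flip whose probability is a ratio of exit densities. The resulting algorithm is correct for possibly singular kernels and for every monotone coupling. The hypothesis is that the time reversal is setwise continuous at the minimum state, or that all its powers are weakly continuous there and the stationary distribution function is continuous and almost everywhere positive. Here continuity is understood on average over down-sets of positive probability.

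For a reversible monotone kernel on a cube, whose stationary law has a density and has both extreme states in its support, no continuity is needed once the kernel is replaced by its one-sided limits. The success probability is then optimal. We also give a criterion for the original test, and an explicit implementation for random-scan Gibbs samplers of attractive models on order polytopes.

## 1 Introduction

### 1.1 Fill's algorithm from a state of probability zero

A perfect sampling algorithm uses a Markov kernel $K$ to produce an observation whose law is exactly the stationary distribution $\pi$. The best known examples are coupling from the past, due to Propp and Wilson [12], and the interruptible algorithm of Fill [3]. Fill treated monotone chains on finite spaces, and Thönnes [13] and Møller and Schladitz [11] carried his method to models from spatial statistics. Fill, Machida, Murdoch, and Rosenthal [4] gave a version for general chains, the FMMR algorithm, which is valid for $\pi$-almost every starting state. Its variant for stochastically monotone kernels starts from the minimum state, which on a continuous space usually has probability zero. This paper concerns that variant.

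Following Machida [9], we speak of the *monotone case* when $\mathcal X$ is a partially ordered Polish space with minimum $\hat0$ and maximum $\hat1$, and $K$ has a *monotone coupling*. This is a jointly measurable family of probability measures $M_{x,y}(x',\cdot)$, $x\le y$, carried by $\{y':y'\ge x'\}$ and satisfying

$$K(y,\cdot)=\int K(x,dx')\,M_{x,y}(x',\cdot). \tag{1.1}$$

We fix a *time reversal*, that is, a Markov kernel $\tilde K$ with

$$\pi(dx)K(x,dy)=\pi(dy)\tilde K(y,dx). \tag{1.2}$$

Let $Z_0=\hat0,Z_1,Z_2,\dots$ be a chain with kernel $\tilde K$, and let $\mu_s:=\tilde K^s(\hat0,\cdot)$.

**Algorithm 1.1** ([3, 4])**.** Choose $t\ge1$. In the first phase simulate $Z_0,\dots,Z_t$ and put $X_j:=Z_{t-j}$. In the second phase put $Y_0:=\hat1$ and draw $Y_j$ from $M_{X_{j-1},Y_{j-1}}(X_j,\cdot)$ for $j=1,\dots,t$. Accept $X_0$ if $Y_t=\hat0$.

We call such a routine *exact with success probability $p$* if $P(X_0\in\cdot\,,\text{accept})=p\,\pi$. When exact routines are repeated independently until one accepts, the output has law $\pi$ and is independent of the number of attempts. Since $p\pi\le\mu_t$, no exact acceptance rule can have success probability greater than $1-\operatorname{sep}(t)$, where

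$$\operatorname{sep}(t):=1-\max\{c\ge0:\mu_t\ge c\pi\}$$

is the *separation*. Fill [3] showed that his algorithm attains this bound on finite spaces.

Algorithm 1.1 is exact when $\pi(\{\hat0\})>0$; see [4]. Machida [9] showed that it can otherwise be biased, even for the inverse-transform coupling. He proved exactness (Theorem 1.2 of [9]) when $K$ has a density $k$ and three regularity conditions hold:

- (R1) the stationary density is positive everywhere and continuous at $\hat0$;
- (R2) the functions $k(x,\cdot)$ are equicontinuous at $\hat0$;
- (R3) the mass that $M_{x,y}$ keeps in small neighborhoods of $\hat0$ tends to $M_{x,y}(\hat0,\{\hat0\})$.

To our knowledge this theorem, with its variant in Section 3.3 of [9], is the strongest earlier result on the question. It excludes random-scan Gibbs samplers and Metropolis kernels, and it restricts the coupling.

We dispense with the density $k$ and with (R1)–(R3). Some link between $\tilde K(\hat0,\cdot)$ and the rest of the kernel must remain, because (1.2) does not determine $\tilde K$ on a null set. We use either of two *continuity conditions*, stated formally in Section 2.2. Condition (C1) asks that $\tilde K$ be setwise continuous at $\hat0$. Condition (C2) asks that every power of $\tilde K$ be weakly continuous at $\hat0$, and that

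$$F(x):=\pi(\{z:z\le x\})$$

be continuous and $\pi$-a.e. positive. In both, continuity is meant on average over a sequence of down-sets of positive probability. Neither involves $M$. An atom at $\hat0$ implies (C1), and so do (R1)–(R2) in the setting of [9].

Put $N:=\emptyset$ under (C1) and $N:=\{F=0\}$ under (C2), and let

$$\tau:=\inf\{s\ge1:Z_s\notin N\}.$$

For a Gibbs sampler with a positive density on a cube, $\tau$ is the first time at which every coordinate has left zero. The key fact is that, however singular $K$ may be,

$$P(\tau=s,\ Z_s\in dx)=g_s(x)\,\pi(dx)\quad\text{with a decreasing Borel function } g_s:\mathcal X\to[0,\infty]. \tag{1.3}$$

We call the functions $g_s$ *exit densities*, and use them in place of the test $Y_t=\hat0$.

**Algorithm 1.2.** Run the first phase of Algorithm 1.1, and reject if $\tau>t$. Otherwise run the second phase up to time $r=t-\tau$, and accept $X_0$ with probability $g_\tau(Y_r)/g_\tau(X_r)$.

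Define

$$h_t:=\sum_{s=1}^tK^{t-s}g_s,\qquad p_t:=h_t(\hat1). \tag{1.4}$$

For a probability measure $\lambda$, let $\kappa(\lambda)$ be the supremum of $|\lambda(D)-\pi(D)|$ over Borel down-sets $D$. This distance is familiar in the stability theory of monotone chains (see, e.g., [8]), and it never exceeds total variation distance.

**Theorem 1.3.** *In the monotone case, assume (C1) or (C2).*

*(a) For every $s\ge1$ there is a function $g_s$ satisfying (1.3).*

*(b) For any such functions, any monotone coupling, and any $t\ge1$, Algorithm 1.2 is exact with success probability $p_t$.*

*(c) The sequence $p_t$ is nondecreasing, and for $r\ge0$ and $s\ge1$,*

$$\operatorname{sep}(r+s)\le1-p_{r+s}\le\kappa\big(K^r(\hat1,\cdot)\big)+\kappa(\mu_s).$$

In finite dimensions more is true. Let $\mathbf 1=(1,\dots,1)$, and for $x\in[0,1]^d$ and $\varepsilon>0$ write

$$x^{+\varepsilon}:=(x+\varepsilon\mathbf 1)\wedge\mathbf 1,\qquad x^{-\varepsilon}:=(x-\varepsilon\mathbf 1)\vee\mathbf 0 .$$

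By the *Euclidean case* we mean the following:

- $\mathcal X$ is a closed subset of $[0,1]^d$, ordered coordinatewise and stable under these maps (cubes and order polytopes are examples);
- $\pi$ has a Lebesgue density, and its support contains $\hat0=\mathbf 0$ and $\hat1=\mathbf 1$.

The density need not be positive, bounded, or continuous. In this case every stochastically monotone kernel $L$ has weak one-sided limits $L^\pm(x,\cdot):=\lim_{\varepsilon\downarrow0}L(x^{\pm\varepsilon},\cdot)$, which agree with $L$ off a null set (Lemma 2.6).

**Theorem 1.4.** *In the Euclidean case, let $K$ be stochastically monotone, and assume one of the following.*

*(i) $K$ and $\tilde K$ are weakly continuous.*

*(ii) $\tilde K$ is stochastically monotone (for example, $K$ is reversible and $\tilde K=K$), and $K,\tilde K$ are replaced throughout by $K^-,\tilde K^+$.*

*Then (C2) holds, and the exit densities can be chosen upper semicontinuous. With this choice and any monotone coupling, Algorithm 1.2 is exact with the optimal success probability*

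$$p_t=1-\operatorname{sep}(t).$$

*If $K^t(\hat1,\cdot)$ and $\mu_t$ converge weakly to $\pi$, then $p_t\to1$.*

To run Algorithm 1.2 one must be able to flip its coin, and we do not claim that this is easy for every kernel. Under (C1), and in the Euclidean case with $d=1$, the coin involves only the one-step density $g_1$ (Remark 3.3).

Section 2 establishes (1.3) and the facts needed about one-sided limits. Sections 3.1 and 3.2 prove the two theorems. Section 3.3 returns to the unmodified Algorithm 1.1 under a pointwise hypothesis weaker than (R1)–(R2). There we give a sufficient condition for exactness that contains Theorem 1.2 of [9], and we show that it is necessary under continuity assumptions at $\hat0$ and $\hat1$. Section 3.4 implements the coin by single-site operations for attractive Gibbs samplers on order polytopes. The expected number of operations is at most a constant times the mixing time. We do not treat the quasi-monotone case of [9].

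Several ingredients come from earlier work. The independence argument (2.3) is that of [3, 4]. A ratio of one-step densities appears as an acceptance probability in equation (2.8) of [9]. Theorem 1.3(c) is an order-theoretic analogue of the comparison between separation and total variation that goes back to Aldous and Diaconis [1]. The main new step is (1.3).

### 1.2 A simple example

The following chain has purely atomic transitions, and its trajectories cannot all be made to coalesce. On $[0,1]$ let $\pi(dx)=dx/((1+x)\log2)$. Let $\Gamma x$ be the fractional part of $1/x$, with $\Gamma0=0$, and let

$$R(x,\cdot):=\sum_{j\ge1}\frac{1+x}{(j+x)(j+1+x)}\,\delta_{1/(j+x)} .$$

It is classical that $R$ preserves $\pi$ and has time reversal $y\mapsto\delta_{\Gamma y}$; see [6]. For $y>0$ the sum telescopes to

$$R(x,[0,y])=\frac{1+x}{m+x},$$

where $m$ is the least positive integer with $m+x\ge1/y$. This expression increases with $x$. Hence $R$ reverses stochastic order, and $K:=R^2$ is stochastically monotone.

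As $y\downarrow0$, the ratio $R(x,[0,y])/\pi([0,y])$ tends uniformly to $f(x):=(1+x)\log2$, the $\pi$-density of a uniform variable $U$. Therefore $K(x,[0,y])/\pi([0,y])$ tends uniformly to $Rf$, the $\pi$-density of $\Gamma U$. Take $\tilde K(0,\cdot)$ to be the law of $\Gamma U$, and $\tilde K(y,\cdot)=\delta_{\Gamma^2y}$ for $y>0$. Then (C1) holds with $g_1=Rf$. Algorithm 1.2 proposes $\Gamma^{2t-1}U$ and is exact with success probability $R^{2t-1}f(1)\ge\log2$.

A chain with kernel $K$ stays rational if it starts at $0$, and stays irrational if it starts at an irrational point. So coupling from the past and the general algorithm of [4] never terminate, whatever transition rule is used. The theorem of [9] does not apply either, since every $K^t(x,\cdot)$ is singular with respect to $\pi$. Direct sampling from this $\pi$ is of course elementary; the example only illustrates the scope of Theorem 1.3.

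## 2 Continuity conditions and their properties

### 2.1 The monotone case

The order on $\mathcal X$ is assumed closed. The words *increasing* and *decreasing* are used in the weak sense, and a *down-set* is a set with a decreasing indicator. We write $f\lambda$ for the measure with $\lambda$-density $f$, and $\lambda(f)$ for its total mass. A kernel $L$ is *weakly continuous at $y_0$* if $L(y,\cdot)\to L(y_0,\cdot)$ weakly as $y\to y_0$. We abbreviate "upper semicontinuous" to u.s.c.

A kernel $K$ is *stochastically monotone* if $K(\cdot,D)$ is decreasing for each closed down-set $D$. On an ordered Polish space this is equivalent to the existence of a monotone coupling; see [7] for a single pair $x\le y$ and [10] for joint measurability.

Let $f:\mathcal X\to[0,\infty]$ be Borel. By (1.2),

$$(f\pi)\tilde K=(Kf)\pi. \tag{2.1}$$

If $f$ is decreasing, then so is $Kf$, by (1.1). In that case integration over $\{z\le x\}$ also gives

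$$f(x)F(x)\le\pi(f). \tag{2.2}$$

Let $P^*$ be the law of the Markov chain $(X_j,Y_j)$ on $\{(x,y):x\le y\}$ with initial law $\pi\otimes\delta_{\hat1}$ and kernel $K(x,dx')M_{x,y}(x',dy')$. By (1.1), the conditional law of $Y_{j+1}$ given both coordinates up to time $j$ is $K(Y_j,\cdot)$. Hence, for every Borel set $B$,

$$E^*[1_B(X_0)f(Y_r)]=\pi(B)\,K^rf(\hat1). \tag{2.3}$$

### 2.2 Continuity conditions

Given Borel down-sets $G_n$ with $\pi(G_n)>0$, put $\mu_s^n:=\pi(\cdot\mid G_n)\tilde K^s$. By (2.1),

$$\mu_s^n=h_s^n\pi,\quad\text{where } h_s^n:=K^s(\cdot,G_n)/\pi(G_n)\text{ is decreasing.} \tag{2.4}$$

Each of the following conditions is to hold for some such sequence.

**(C1)** $\mu_1^n(B)\to\mu_1(B)$ for every Borel set $B$.

**(C2)** $\mu_s^n\to\mu_s$ weakly for every $s\ge1$, and $F$ is continuous and $\pi$-a.e. positive.

The sets $G_n$ occur only in the proofs. The algorithm does not sample from $\pi(\cdot\mid G_n)$.

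**Remark 2.1.** (a) Call $\{G_n\}$ *shrinking* if each neighborhood of $\hat0$ contains all but finitely many $G_n$. Suppose that a shrinking sequence of Borel down-sets of positive probability exists. Then (C1) holds if each function $\tilde K(\cdot,B)$ is continuous at $\hat0$. The convergence in (C2) holds if every $\tilde K^s$ is weakly continuous at $\hat0$, and in particular if $\tilde K$ is weakly continuous everywhere.

(b) If $\pi(\{\hat0\})>0$, then (C1) holds with $G_n=\{\hat0\}$.

(c) The standing assumptions of [9], together with (R1), provide a shrinking sequence of open down-sets of positive probability. Writing $\pi$ also for the stationary density, we get from (R1)–(R2) that $h_1^n(x)\to k(x,\hat0)/\pi(\hat0)$ for every $x$. The limit is the $\pi$-density of $\tilde K(\hat0,\cdot)$ for the reversal used in [9]. Scheffé's lemma now gives (C1).

### 2.3 Limits of decreasing densities

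In this subsection and the next we assume (C1) or (C2). Put $D_k:=\emptyset$ under (C1) and $D_k:=\{F<1/k\}$ under (C2). These are Borel down-sets that decrease to the $\pi$-null down-set $N$.

We say that finite measures $\lambda_n$ converge *locally* to a finite measure $\lambda$ if $\lambda_n(B)\to\lambda(B)$ for each Borel set $B$ contained in some $D_k^c$. Uniform approximation by simple functions then gives

$$\int_{D_k^c}\psi\,d\lambda_n\to\int_{D_k^c}\psi\,d\lambda\quad\text{for every } k \text{ and every bounded Borel }\psi. \tag{2.5}$$

Let $\mathcal C$ be the class of finite measures whose restriction to $N^c$ equals $f\pi$ for some decreasing Borel $f:\mathcal X\to[0,\infty]$.

**Lemma 2.2.** *The class $\mathcal C$ is closed under local convergence.*

*Proof.* Let $\lambda_n\to\lambda$ locally, with $\lambda_n|_{N^c}=f_n\pi$ and $f_n$ decreasing. The measure $\lambda$ vanishes on the $\pi$-null subsets of each $D_k^c$, so $\lambda|_{N^c}=f\pi$ for some integrable $f$.

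By (2.5), $f_n\to f$ weakly in $L^1(D_k^c,\pi)$. Mazur's theorem gives a finite convex combination $\bar f_k$ of the $f_n$ with

$$\int_{D_k^c}|\bar f_k-f|\,d\pi\le2^{-k}.$$

Since the sets $D_k^c$ increase to a set of full measure, $\bar f_k\to f$ $\pi$-a.e. Each $\bar f_k$ is decreasing, so $\liminf_k\bar f_k$ is a decreasing Borel version of $f$. □

The next lemma shows that monotonicity turns weak convergence into local convergence.

**Lemma 2.3.** *For every $s\ge1$, $\mu_s^n\to\mu_s$ locally. Consequently $\mu_s\in\mathcal C$.*

*Proof.* Under (C1), apply (2.5) to $\mu_1^n$ with $\psi=\tilde K^{s-1}(\cdot,B)$.

Under (C2), the measures $F\mu_s^n$ converge weakly to $F\mu_s$, because $F$ is bounded and continuous. By (2.2) and (2.4) we have $F\mu_s^n\le\pi$, and hence also $F\mu_s\le\pi$. Bounded continuous functions are dense in $L^1(\pi)$. The two dominations therefore extend the convergence

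$$\int\psi F\,d\mu_s^n\to\int\psi F\,d\mu_s$$

to all bounded Borel $\psi$. For $B\subseteq D_k^c$, take $\psi=1/F$ on $B$ and $\psi=0$ elsewhere.

The last assertion follows from (2.4) and Lemma 2.2. □

### 2.4 Exit densities

A difference of decreasing densities need not be decreasing, so (1.3) does not follow from the statement $\mu_s\in\mathcal C$ alone. We obtain it by restricting the approximating chains to the down-sets $D_k$, an operation that preserves monotonicity.

**Proposition 2.4.** *Functions $g_s$ satisfying (1.3) exist for all $s\ge1$. For any choice of them,*

$$\mu_t=h_t\pi+\sigma_t, \tag{2.6}$$

*where the measure $\sigma_t:=P(\tau>t,\,Z_t\in\cdot)$ is carried by $N$.*

*Proof.* For $s=1$, (1.3) says that $\mu_1\in\mathcal C$.

For $j\ge1$ we have $\mu_j|_{N^c}\ll\pi$ by Lemma 2.3. Also $\tilde K(\cdot,N)=0$ $\pi$-a.e., because $\pi\tilde K=\pi$. Thus $P(Z_j\notin N,\,Z_{j+1}\in N)=0$, and the chain a.s. does not return to $N$ after time $\tau$. For $s\ge2$ it follows that

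$$P(\tau=s,\,Z_s\in\cdot)=\big((1_N\mu_{s-1})\tilde K\big)\big|_{N^c}.$$

It remains to show that $(1_N\mu_{s-1})\tilde K\in\mathcal C$.

Fix $k$. The function $1_{D_k}h^n_{s-1}$ is decreasing, so $(1_{D_k}\mu^n_{s-1})\tilde K\in\mathcal C$ by (2.1). Moreover,

$$(1_{D_k}\mu^n_{s-1})\tilde K=\mu_s^n-(1_{D_k^c}\mu^n_{s-1})\tilde K .$$

As $n\to\infty$, the first term on the right converges locally to $\mu_s$. By Lemma 2.3 and (2.5), the second converges on every Borel set to $(1_{D_k^c}\mu_{s-1})\tilde K$. The left side thus converges locally to $(1_{D_k}\mu_{s-1})\tilde K$, which belongs to $\mathcal C$ by Lemma 2.2.

As $k\to\infty$, these measures converge in total variation to $(1_N\mu_{s-1})\tilde K$. A second application of Lemma 2.2 proves (1.3).

Finally, the Markov property and (2.1) give $P(\tau=s,\,Z_t\in\cdot)=(K^{t-s}g_s)\pi$ for $s\le t$. Summing over $s$ yields (2.6). □

### 2.5 One-sided limits and semicontinuity

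Lemmas 2.5 and 2.6 concern the Euclidean case.

**Lemma 2.5.** *The function $F$ is continuous and $\pi$-a.e. positive.*

*Proof.* Continuity holds because the one-dimensional marginals of $\pi$ have no atoms. Let $A$ be the set where $F=0$ and the density of $\pi$ is positive. If $\pi(F=0)>0$, then $A$ has positive Lebesgue measure, and so it contains a Lebesgue density point $x$ of itself. The orthant $\{z\le x\}$ then meets $A$ in a set of positive Lebesgue measure. This gives $F(x)>0$, a contradiction. □

**Lemma 2.6.** *(a) If $u$ is an increasing extended-real Borel function, then $u^+(x):=\inf_{\varepsilon>0}u(x^{+\varepsilon})$ is increasing, u.s.c., and equal to $u$ Lebesgue-a.e. If $u$ is decreasing, then $u^-(x):=\inf_{\varepsilon>0}u(x^{-\varepsilon})$ is decreasing, u.s.c., and equal to $u$ a.e.*

*(b) If $L$ is a stochastically monotone kernel, then $L^\pm$ exist, are stochastically monotone, and agree with $L$ a.e. Every power of $L^+$ is weakly continuous at $\hat0$, and every power of $L^-$ is weakly continuous at $\hat1$.*

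*Proof.* By the reflection $x\mapsto\mathbf 1-x$, it suffices to treat $u^+$ and $L^+$.

(a) Clearly $u^+$ is increasing. If $\|z-x\|_\infty\le\varepsilon$, then $z^{+\varepsilon}\le x^{+2\varepsilon}$, and so $u^+(z)\le u(x^{+2\varepsilon})$. This proves upper semicontinuity. Along each line parallel to $\mathbf 1$ the function $u$ is monotone, so within $(0,1)^d$ it differs from its right limit $u^+$ at only countably many points of the line. Fubini's theorem gives $u^+=u$ a.e.

(b) Let $\mathcal I$ be the class of continuous increasing functions. Its span contains the polynomials, and so is dense in $C(\mathcal X)$. For $f\in\mathcal I$, the quantity $Lf(x^{+\varepsilon})$ converges to $(Lf)^+(x)$. Since $\mathcal X$ is compact, the weak limit $L^+(x,\cdot)$ exists. It is a kernel, and $L^+f=(Lf)^+$ for $f\in\mathcal I$. Applying (a) to $Lf$ for the countably many monomials $f$, we obtain $L^+=L$ a.e.

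Now let $f$ be bounded, increasing, and u.s.c. The functions

$$f_k(x):=\sup_{z\in\mathcal X}\Big[f(z)-k\max_i\max(z_i-x_i,0)\Big]$$

belong to $\mathcal I$, dominate $f$, and decrease with $k$. As $k\to\infty$, every limit point $z$ of the maximizers satisfies $z\le x$. Upper semicontinuity and monotonicity of $f$ then give $f_k\downarrow f$. Hence $L^+f=\inf_kL^+f_k$ is increasing and u.s.c. Taking indicators of closed up-sets, which also determine the stochastic order [7], we see that $L^+$ is stochastically monotone.

By iteration, $(L^+)^sf$ is increasing and u.s.c. for $f\in\mathcal I$. It attains its minimum at $\hat0$, and is therefore continuous there. Density of the span of $\mathcal I$ gives weak continuity of $(L^+)^s$ at $\hat0$. □

Exit densities may be unbounded, so we need the following supplement to the portmanteau theorem.

**Lemma 2.7.** *Let $L$ be a Markov kernel on a Borel subset $E$ of $\mathcal X$ that preserves a finite measure $m$ and maps nonnegative decreasing Borel functions to decreasing functions. Suppose that $L$ is weakly continuous at $y_0$, and that $m(\{z\le y\})\ge b>0$ for all $y\in E$ near $y_0$. If $f:E\to[0,\infty]$ is decreasing, u.s.c., and $m$-integrable, then $Lf$ is finite and u.s.c. at $y_0$.*

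*Proof.* For $c>0$ put $e_c:=\max(f-c,0)$. The function $Le_c$ is decreasing and has integral $m(e_c)$. As in (2.2), for $y$ near $y_0$,

$$Lf(y)\le L(f\wedge c)(y)+m(e_c)/b<\infty .$$

By the portmanteau theorem, $\limsup_{y\to y_0}L(f\wedge c)(y)\le Lf(y_0)$. Let $c\to\infty$. □

## 3 FMMR algorithm for general monotone kernels

### 3.1 Proof of Theorem 1.3

Part (a) is Proposition 2.4. For (b) we compare the simulated paths with the chain $P^*$ of Section 2.1.

**Lemma 3.1.** *Suppose that (1.3) holds, and let $1\le s\le t$ and $r=t-s$. For every nonnegative Borel function $\Phi$ of $(X_j,Y_j)_{0\le j\le r}$,*

$$E[\Phi;\tau=s]=E^*[\Phi\,g_s(X_r)].$$

*Proof.* The event $\{\tau=s\}$ is determined by $Z_0,\dots,Z_s$. By the Markov property and (1.3), the law of $(X_r,\dots,X_0)=(Z_s,\dots,Z_t)$ on this event is

$$g_s(x_r)\,\pi(dx_r)\tilde K(x_r,dx_{r-1})\cdots\tilde K(x_1,dx_0).$$

Repeated use of (1.2) rewrites this as

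$$g_s(x_r)\,\pi(dx_0)K(x_0,dx_1)\cdots K(x_{r-1},dx_r).$$

The second phase adjoins $\delta_{\hat1}(dy_0)\prod_{j=1}^rM_{x_{j-1},y_{j-1}}(x_j,dy_j)$, exactly as under $P^*$. □

On $\{\tau=s\}$ we have $0<g_s(X_r)<\infty$ a.s., and $g_s(Y_r)\le g_s(X_r)$. The coin in Algorithm 1.2 is therefore well defined. Under $P^*$ the value $g_s(X_r)$ is a.s. finite, and $g_s(X_r)=0$ forces $g_s(Y_r)=0$. Lemma 3.1 and (2.3) now give

$$P(X_0\in B,\ \tau=s,\ \text{accept})=E^*[1_B(X_0)g_s(Y_r)]=\pi(B)\,K^{t-s}g_s(\hat1).$$

Summing over $s\le t$ proves (b).

For (c), the first inequality follows from exactness. By (1.4), $h_s$ is decreasing and $h_{r+s}\ge K^rh_s$ everywhere. In particular $p_{s+1}\ge Kh_s(\hat1)\ge p_s$.

Put $u:=h_s\wedge1$. This function is the average over $c\in(0,1)$ of the indicators of the down-sets $\{u>c\}$, so

$$p_{r+s}\ge K^ru(\hat1)\ge\pi(u)-\kappa\big(K^r(\hat1,\cdot)\big).$$

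The set $D:=N\cup\{h_s\ge1\}$ is a Borel down-set, and (2.6) gives

$$1-\pi(u)=\int_{D^c}(1-h_s)\,d\pi=\mu_s(D)-\pi(D)\le\kappa(\mu_s).$$

This completes the proof of Theorem 1.3. □

**Corollary 3.2.** *Under the hypotheses of Theorem 1.3, let $T\ge1$ satisfy $\kappa(K^T(\hat1,\cdot))+\kappa(\mu_T)\le1/4$. Run Algorithm 1.2 independently with $t=1,2,4,\dots$ until it accepts. Then the expected sum of the values of $t$ used is less than $12T$.*

*Proof.* We have $p_t\ge3/4$ for $t\ge2T$. Let $t_0<4T$ be the least power of two with $t_0\ge2T$. The attempts before $t_0$ contribute less than $t_0$. The remaining ones contribute at most $t_0\sum_{j\ge0}2^j4^{-j}=2t_0$ in expectation. □

**Remark 3.3.** Under (C1) we have $\tau=1$. Algorithm 1.2 is then Algorithm 1.1 with the probability $M_{x,y}(\hat0,\{\hat0\})$ in the last step reset to $g_1(y)/g_1(x)$. This repairs, for instance, the biased inverse-transform coupling in Section 1.2 of [9]. In the Euclidean case with $d=1$, under (C2), we have $N=\{0\}$. We may then take $g_s=\tilde K(0,\{0\})^{s-1}g_1$, so the same coin serves for every value of $\tau$.

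### 3.2 Proof of Theorem 1.4

In case (ii), Lemma 2.6(b) shows that the replacement changes the kernels only on a $\pi$-null set. So (1.2) persists, and the new $K$ is stochastically monotone.

In both cases every $\tilde K^s$ is weakly continuous at $\hat0$, and every $K^j$ is weakly continuous at $\hat1$. The down-sets $G_n=\mathcal X\cap[0,1/n]^d$ are shrinking and have positive probability. Remark 2.1(a) and Lemma 2.5 give (C2), so Theorem 1.3 applies. By Lemma 2.6(a) we may replace each $g_s$ by its u.s.c. decreasing version $g_s^-$.

Since $F\ge1/2$ near $\hat1$, Lemma 2.7 applies with $L=K^{t-s}$, $m=\pi$, and $y_0=\hat1$. Hence $h_t$ is u.s.c. at $\hat1$, where it also attains its minimum. Every neighborhood of $\hat1$ has positive probability, so (2.6) gives

$$p_t=h_t(\hat1)=\operatorname*{ess\,inf}_\pi h_t=1-\operatorname{sep}(t). \tag{3.1}$$

For the last assertion, let $\omega(\delta)$ be the total variation distance, taken as a supremum over sets, between $\pi$ and its translate by $\delta\mathbf 1$ in $\mathbb R^d$. Translation is continuous in $L^1(\mathbb R^d)$, so $\omega(\delta)\to0$ as $\delta\downarrow0$. We claim that, for any $\mathcal X$-valued pair $(V,W)$ with marginal laws $\lambda$ and $\pi$,

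$$\kappa(\lambda)\le P(\|V-W\|_\infty>\delta)+\omega(\delta). \tag{3.2}$$

Let $D$ be a Borel down-set. If $\|V-W\|_\infty\le\delta$ and $V\in D$, then $W^{-\delta}\in D$. With $D':=\{z\in\mathbb R^d:z\vee\mathbf 0\in D\}$ we have

$$P(W^{-\delta}\in D)=P(W-\delta\mathbf 1\in D')\le P(W\in D')+\omega(\delta)=\pi(D)+\omega(\delta).$$

This bounds $\lambda(D)-\pi(D)$. The same argument with $D^c$ and $W^{+\delta}$ bounds $\pi(D)-\lambda(D)$, and (3.2) follows.

By Skorokhod's representation and (3.2), weak convergence $\lambda_t\to\pi$ implies $\kappa(\lambda_t)\to0$. Theorem 1.3(c) now gives $p_t\to1$. □

### 3.3 The original acceptance test

We return to the general monotone case and ask when Algorithm 1.1 is exact without modification. In place of (C1) or (C2) we assume the following pointwise condition.

**(P)** For some shrinking sequence of Borel down-sets $G_n$ with $\pi(G_n)>0$, the limit

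$$g(x):=\lim_{n\to\infty}K(x,G_n)/\pi(G_n)\in[0,\infty]$$

exists for every $x$, and $\tilde K(\hat0,\cdot)=g\pi+\theta\delta_{\hat0}$ for some $\theta\in[0,1)$. If $\theta>0$, we require in addition that $\pi(\{\hat0\})=0$, and that $K(x,\{\hat0\})>0$ if and only if $x=\hat0$.

By Remark 2.1(c), the hypotheses of [9] imply (P) with $\theta=0$. The example of Section 1.2 also satisfies (P) with $\theta=0$.

Positive $\theta$ accommodates monotone Metropolis kernels $K(x,dy)=k(x,y)\,dy+\rho(x)\delta_x(dy)$ on a cube, with $\tilde K=K$. Suppose that detailed balance holds pointwise, that the stationary density and each $k(x,\cdot)$ are continuous at $\hat0$, and that $\pi(\hat0)>0$. Then (P) holds with $\theta=\rho(\hat0)$ and $g(x)=k(x,\hat0)/\pi(\hat0)$ for $x\ne\hat0$.

Under (P), define $\tau$ using $N=\emptyset$ if $\theta=0$ and $N=\{\hat0\}$ if $\theta>0$. The function $g$ is decreasing. Thus (1.3) and (2.6) hold with $g_s=\theta^{s-1}g$, where $0^0=1$ and $0\cdot\infty=0$. We say that the run of length $t$ is *balanced* if, a.s. on $\{\tau\le t\}$,

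$$M_{x,y}(\hat0,\{\hat0\})=\frac{g(y)}{g(x)}\quad\text{at }(x,y)=(X_{t-\tau},Y_{t-\tau}). \tag{3.3}$$

**Theorem 3.4.** *In the monotone case, assume (P) and fix $t\ge1$.*

*(a) If the run is balanced, then Algorithm 1.1 is exact with success probability $p_t$.*

*(b) Suppose that each kernel $M_{x,y}$ is weakly continuous at $\hat0$, that $h_t$ is continuous at $\hat1$, and that $\hat1$ is in the support of $\pi$. Then Algorithm 1.1 is exact if and only if the run is balanced.*

*Proof.* We first show that, a.s., acceptance occurs exactly when $\tau\le t$ and $Y_{t-\tau+1}=\hat0$. This is immediate if $\theta=0$. If $\theta>0$, then (1.1) and the upwardness of $M$ give

$$K(y,\{\hat0\})=K(\hat0,\{\hat0\})\,M_{\hat0,y}(\hat0,\{\hat0\}).$$

So the last factor is $1$ for $y=\hat0$ and $0$ otherwise. While $X$ stays at $\hat0$, the chain $Y$ can therefore neither leave nor enter $\hat0$. The claim follows, since $X_j=\hat0$ for $j>t-\tau$ and $Y_0=\hat1\ne\hat0$.

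For $x\le y$ with $g(x)<\infty$, put

$$\Delta(x,y):=g(x)M_{x,y}(\hat0,\{\hat0\})-g(y).$$

Lemma 3.1 and (2.3) yield

$$P(X_0\in B,\ \text{accept})=p_t\pi(B)+\sum_{s=1}^t\theta^{s-1}E^*\big[1_B(X_0)\,\Delta(X_{t-s},Y_{t-s})\big]. \tag{3.4}$$

We have $\Delta(x,y)=0$ whenever $g(x)=0$. By Lemma 3.1, the run is therefore balanced if and only if $\theta^{s-1}\Delta(X_{t-s},Y_{t-s})=0$ $P^*$-a.s. for every $s\le t$. This proves (a).

For (b), fix $x\le y$ with $g(x)<\infty$, and let $\bar B$ be a closed ball of positive radius about $\hat0$. Since $G_n$ is a down-set, for large $n$ we have

$$K(y,G_n)=\int_{G_n}K(x,dx')M_{x,y}(x',G_n)\le K(x,G_n)\sup_{x'\in G_n}M_{x,y}(x',\bar B).$$

Divide by $\pi(G_n)$ and apply the portmanteau theorem to obtain $g(y)\le g(x)M_{x,y}(\hat0,\bar B)$. Shrinking $\bar B$ to $\{\hat0\}$ gives $\Delta\ge0$.

The assumptions at $\hat1$ give $p_t=1-\operatorname{sep}(t)$, as in (3.1). An exact routine therefore has success probability at most $p_t$. Taking $B=\mathcal X$ in (3.4), we see that every term of the nonnegative sum vanishes. Hence the run is balanced. □

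**Remark 3.5.** Under (R1)–(R3), equation (2.8) of [9] is the identity in (3.3) for all $x\le y$ with $g(x)>0$, and $p_t=k^t(\hat1,\hat0)/\pi(\hat0)$. Thus (a) contains Theorem 1.2 of [9]. The same identity is condition (R4) of [9], shown there to be sufficient under (R1)–(R2). Part (b) shows that its almost sure form is also necessary under the stated assumptions.

### 3.4 Random-scan Gibbs samplers

Let $\prec$ be a strict partial order on the sites $1,\dots,d$, possibly empty, and let

$$\mathcal X:=\{x\in[0,1]^d:x_i\le x_j\text{ whenever }i\prec j\}.$$

On this order polytope consider the probability measure

$$\pi(dx)=w(x)\,\nu_1(dx_1)\cdots\nu_d(dx_d). \tag{3.5}$$

We assume that each $\nu_i$ is a probability measure equivalent to Lebesgue measure on $[0,1]$. We also assume that $w$ is continuous, strictly positive, and *attractive*, meaning that

$$w(x\wedge y)\,w(x\vee y)\ge w(x)\,w(y). \tag{3.6}$$

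This is a Euclidean case.

Such models have been studied by coupling from the past. Huber [5] gave an exact sampler for the autonormal model of image restoration. For a total order and constant $w$, Corcoran and Miller [2] gave a Gibbs-based sampler that is accurate to a prescribed tolerance. The sampler below is exact and interruptible for all the models (3.5).

Write $x^{i,u}$ for $x$ with its $i$th coordinate replaced by $u$. Put $a_i(x):=\max_{j\prec i}x_j$ and $b_i(x):=\min_{j\succ i}x_j$, with $\max\emptyset=0$ and $\min\emptyset=1$. The kernel $Q_i$ replaces $x_i$ by a draw from the law proportional to $w(x^{i,u})\nu_i(du)$ on $[a_i(x),b_i(x)]$, and leaves $x$ unchanged if this interval is a point. The Gibbs kernel

$$K:=d^{-1}\sum_iQ_i$$

is reversible, and we take $\tilde K=K$.

Each $Q_i$ is weakly continuous. This follows by dominated convergence where $a_i<b_i$, and from the shrinking of the interval where $a_i=b_i$.

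Each $Q_i$ is also stochastically monotone. Indeed, let $x\le y$. If both intervals are nondegenerate, then (3.6) and the lattice property of $\mathcal X$ show that the two conditional laws are in likelihood-ratio order. If one interval is a point, stochastic order follows because $a_i$ and $b_i$ are increasing. Let $M^i$ be any monotone coupling of $Q_i$, for example the one that matches quantiles.

Given sites $i_1,i_2,\dots$, put $S_0:=\{1,\dots,d\}$ and classify step $s$ as follows.

- It is *ordinary* if $i_s\notin S_{s-1}$. Then $S_s:=S_{s-1}$.
- It is a *release* if $i_s$ is a maximal element of $S_{s-1}$. Then $S_s:=S_{s-1}\setminus\{i_s\}$.
- It is *idle* otherwise. Then $S_s:=S_{s-1}$.

Each $S_s$ is closed downward under $\prec$. Almost surely it is the set of zero coordinates of the Gibbs chain started at $\hat0$, and idle steps do not move that chain. Where $a_i(x)=0<b_i(x)$, define

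$$q_i(x):=\left(\int_0^{b_i(x)}\frac{w(x^{i,u})}{w(x^{i,0})}\,\nu_i(du)\right)^{-1}.$$

This function is continuous, finite, and positive. It is decreasing, because $b_i$ is increasing and, by (3.6), so is the integrand.

**Algorithm 3.6.** Choose $i_1,\dots,i_t$ independently and uniformly. Starting from $Z_0=\hat0$, draw $Z_s$ from $Q_{i_s}(Z_{s-1},\cdot)$ for $s=1,\dots,t$. Reject if $S_t\ne\emptyset$. Otherwise set $y:=\hat1$ and process $s=t,t-1,\dots,1$ as follows, with $i=i_s$.

- At an ordinary step, replace $y$ by a draw from $M^i_{Z_s,y}(Z_{s-1},\cdot)$.
- At a release, reject with probability $1-q_i(y)/q_i(Z_s)$, and otherwise replace $y$ by $y^{i,0}$.
- At an idle step, do nothing.

If no rejection occurs, accept $X_0=Z_t$.

Here $\tau$ is the first $s$ with $S_s=\emptyset$, and the steps $s\le\tau$ take the place of the coin in Algorithm 1.2. Only one-dimensional conditional laws are used. For constant $w$, a release is passed with probability $\nu_i([0,b_i(Z_s)])/\nu_i([0,b_i(y)])$.

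**Theorem 3.7.** *For the model (3.5) under the assumptions above, Algorithm 3.6 is exact with success probability $1-\operatorname{sep}(t)$, and $\operatorname{sep}(t)\to0$. Let $T$ be the least positive integer for which the total variation distances of $K^T(\hat0,\cdot)$ and $K^T(\hat1,\cdot)$ from $\pi$ have sum at most $1/4$. Then $T<\infty$, and independent attempts with $t=1,2,4,\dots$ use fewer than $24T$ single-site steps in expectation.*

*Proof.* For a downward closed set $S$ of sites, define the face

$$\mathcal X_S:=\{x\in\mathcal X:x_j=0\text{ if and only if }j\in S\},$$

and on it the finite measure $m_S(dx):=w(x)\prod_{j\notin S}\nu_j(dx_j)$. Thus $m_\emptyset=\pi$, and $m_{S_0}=w(\hat0)\delta_{\hat0}$.

For $i\notin S$, the kernel $Q_i$ restricts to $\mathcal X_S$ and is reversible with respect to $m_S$. Also $m_S(\{z\le x\})$ is bounded away from zero near each point of $\mathcal X_S$, because $\{z\le x\}$ contains $\mathcal X_S\cap[0,c]^d$ with $c=\min_{j\notin S}x_j$.

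*The first phase.* Condition on the sites. Put $f_0:=1/w(\hat0)$, and define $f_s$ on $\mathcal X_{S_s}$, with $i=i_s$, by

$$f_s(x):=\begin{cases}Q_if_{s-1}(x)&\text{at an ordinary step;}\\ q_i(x)f_{s-1}(x^{i,0})&\text{at a release;}\\ f_{s-1}(x)&\text{at an idle step.}\end{cases}$$

We claim that $Z_s$ has law $f_sm_{S_s}$, and that $f_s$ is positive, finite, decreasing, and u.s.c. on its face. We argue by induction. Idle steps change nothing. At an ordinary step, the law follows from reversibility, and the properties of $f_s$ follow from the monotonicity of $Q_i$ and Lemma 2.7.

At a release, the map $(x',u)\mapsto x=(x')^{i,u}$ is a bijection from $\{x'\in\mathcal X_{S_{s-1}},\ 0<u\le b_i(x')\}$ onto $\mathcal X_{S_s}$. In these coordinates the law of $Z_s$ is

$$f_{s-1}(x')\,m_{S_{s-1}}(dx')\;q_i(x)\frac{w(x)}{w(x')}\,\nu_i(du)=f_s(x)\,m_{S_s}(dx).$$

The properties of $f_s$ follow from those of $q_i$ and $f_{s-1}$. This proves the claim.

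*The second phase.* The sequence $Z_t,\dots,Z_0$ is a Markov chain. Its transition from $Z_s=x$ is $Q_i(x,dx')f_{s-1}(x')/f_s(x)$ at an ordinary step, the move to $x^{i,0}$ at a release, and no move at an idle step. Just before step $s$ is processed, we have $y\in\mathcal X_{S_s}$ and $y\ge Z_s$ a.s., since each type of step preserves these properties.

Let $\alpha_s(x,y)$ be the probability of passing steps $s,\dots,1$ from such a pair $(x,y)$. We show that

$$\alpha_s(x,y)=f_s(y)/f_s(x). \tag{3.7}$$

This is trivial for $s=0$, and idle steps preserve it. At an ordinary step, the induction hypothesis and (1.1) for $Q_i$ give

$$\alpha_s(x,y)=\frac1{f_s(x)}\iint Q_i(x,dx')M^i_{x,y}(x',dy')f_{s-1}(y')=\frac{Q_if_{s-1}(y)}{f_s(x)}.$$

At a release,

$$\alpha_s(x,y)=\frac{q_i(y)}{q_i(x)}\cdot\frac{f_{s-1}(y^{i,0})}{f_{s-1}(x^{i,0})}.$$

Both expressions equal $f_s(y)/f_s(x)$, which proves (3.7).

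*Exactness and optimality.* Given sites with $S_t=\emptyset$, the law of $Z_t$ on the event of acceptance is

$$f_t(x)\,\alpha_t(x,\hat1)\,\pi(dx)=f_t(\hat1)\,\pi(dx).$$

Average over the sites, and put $\bar h_t:=E[f_t;S_t=\emptyset]$ on $\mathcal X_\emptyset$. The algorithm is exact with success probability $\bar p_t:=\bar h_t(\hat1)$.

The measure $\mu_t$ equals $\bar h_t\pi$ on $\mathcal X_\emptyset$, a neighborhood of $\hat1$ of full $\pi$-measure. As a finite nonnegative combination of the functions $f_t$, the function $\bar h_t$ is decreasing and u.s.c. Hence $\bar p_t=1-\operatorname{sep}(t)$, as in (3.1).

*Convergence and running time.* Some sequence of $d$ sites consists entirely of releases, so $\bar p_d>0$ and $P(S_t=\emptyset)\to1$. The class of models (3.5) is invariant under $x\mapsto\mathbf 1-x$ together with reversal of $\prec$. Applying $\bar p_d>0$ to the reflected model gives $K^d(\hat1,\cdot)\ge c\pi$ for some $c>0$.

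All steps after $\tau$ are ordinary, so $\bar h_{t+1}\ge K\bar h_t$ on $\mathcal X_\emptyset$. Therefore $\bar p_t$ is nondecreasing, and

$$\bar p_{t+d}\ge K^d\bar h_t(\hat1)\ge c\,P(S_t=\emptyset)+(1-c)\,\bar p_t .$$

It follows that $\bar p_t\to1$. Separation bounds total variation distance, so this fact and its reflection give $T<\infty$.

Finally, (C2) holds by Theorem 1.4(i), and Theorem 1.3(c) gives $\operatorname{sep}(t)\le1/4$ for $t\ge2T$. An attempt of length $t$ uses at most $2t$ single-site steps. The computation in Corollary 3.2 now gives the bound $24T$. □

## References

[1] Aldous, D. and Diaconis, P. (1987). Strong uniform times and finite random walks. *Adv. in Appl. Math.* **8** 69–97.

[2] Corcoran, J. N. and Miller, C. (2021). Controlled accuracy Gibbs sampling of order constrained non-IID ordered random variates. arXiv:2012.15452.

[3] Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* **8** 131–162.

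[4] Fill, J. A., Machida, M., Murdoch, D. J. and Rosenthal, J. S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures and Algorithms* **17** 290–316.

[5] Huber, M. (2007). Perfect simulation for image restoration. *Stochastic Models* **23** 475–487.

[6] Iosifescu, M. and Kraaikamp, C. (2002). *Metrical Theory of Continued Fractions.* Kluwer, Dordrecht.

[7] Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probab.* **5** 899–912.

[8] Kamihigashi, T. and Stachurski, J. (2019). A unified stability theory for classical and monotone Markov chains. *J. Appl. Probab.* **56** 1–22.

[9] Machida, M. (2002). Fill's algorithm for absolutely continuous stochastically monotone kernels. *Elect. Comm. in Probab.* **7** 141–155.

[10] Machida, M. and Shibakov, A. (2010). Monotone bivariate Markov kernels with specified marginals. *Proc. Amer. Math. Soc.* **138** 2187–2194.

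[11] Møller, J. and Schladitz, K. (1999). Extensions of Fill's algorithm for perfect simulation. *J. Roy. Statist. Soc. Ser. B* **61** 955–969.

[12] Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* **9** 223–252.

[13] Thönnes, E. (1999). Perfect simulation of some point processes for the impatient user. *Adv. in Appl. Probab.* **31** 69–87.
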